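# Perturbed Subspace Descent Solves Gaussian PSD Trace Regression from $\widetilde O(nr)$ Samples, Independently of Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized subspace methods on fixed-rank manifolds have cheap iterations, but their guarantees stop at stationarity. This paper proves global linear convergence, down to a prescribed accuracy, for such a method on least-squares trace regression. The signal is an $n\times n$ positive semidefinite matrix of rank at most $r$. For rank-one Gaussian measurements, $N=\widetilde O(nr)$ samples and $\widetilde O(Nnr)$ operations suffice, where $\widetilde O$ hides (large) powers of the logarithms of $N$ and the inverse accuracy. This is the cost of polylogarithmically many Riemannian gradients, and neither bound depends on the condition number of the signal. The starting point may be any matrix chosen independently of the data, provided a bound on its error is known. The method moves one column of a spectral factorization along random lines, using slightly perturbed derivatives. It needs no spectral initialization, residual truncation, regularization or sample splitting. The same method converges from every starting point under a rank-$2r$ restricted isometry property with constant $1/5$.

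## 1 Introduction

This paper establishes a global guarantee for a randomized subspace method applied to

$$\min_{X\succeq0,\ \operatorname{rank}X\le r} f(X):=\frac1{4N}\sum_{p=1}^N\big(\langle A_p,X\rangle-y_p\big)^2,\qquad y_p=\langle A_p,X_*\rangle+\omega_p. \tag{1}$$

Here the $A_p$ are symmetric $n\times n$ matrices, $X_*$ is positive semidefinite (PSD) of rank at most $r$, and $\omega_p$ is noise. Our main interest is the *Gaussian model*, where $A_p=x_px_p^\top$ and the variables $x_p\sim N(0,I_n)$ and $\omega_p\sim N(0,\sigma^2)$ are independent.

The paper *Randomized Subspace Methods for Optimization on Fixed-Rank Matrix Manifolds*, cited below as [RSM], brought the Tangent Subspace Descent (TSD) framework of Gutman & Ho-Nguyen (2023) to fixed-rank matrices. Its subspaces are built from the eigenvectors of the current iterate. In experiments on the Gaussian model it outperforms Riemannian gradient descent, but its theorem gives only a sublinear rate to stationarity. Can such a method find $X_*$, from how many samples, and at what cost?

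Convex programs recover $X_*$ from $O(nr)$ samples (Cai & Zhang, 2015; Chen et al., 2015; Kueng et al., 2017). So does hard thresholding for an $\ell_1$ loss (Foucart & Subramanian, 2019). Both rely on spectral computations with $n\times n$ matrices. Much less is known about local descent on (1), because rank-one measurements do not satisfy the restricted isometry property (RIP) at this sample size. Li et al. (2021) analyze gradient descent from a spectral initialization. They need order $nr^4\log n$ samples, multiplied by a power of the condition number $\kappa$ of $X_*$. Chen et al. (2019) allow a random start when $r=1$. McRae (2026) obtains recovery by second-order critical points without RIP, a statement about the landscape rather than running time.

Under RIP, singular value projection has a rate independent of $\kappa$ (Jain et al., 2010). So do preconditioned gradient methods near the solution (Tong et al., 2021; Zhang et al., 2021). The analysis of a preconditioned method from a small random start by Xu et al. (2023) requires an RIP constant that shrinks with $r$ and $\kappa$.

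We prove that, in the Gaussian model, a subspace method started independently of the data succeeds with $\widetilde O(nr)$ samples and $\widetilde O(nr)$ directional derivatives of $f$ (Theorem 3.1). Both numbers match the dimension of the manifold up to logarithms. To our knowledge, this is the first guarantee for local descent on (1) in this model whose sample size is nearly linear in $nr$ and whose work is that of polylogarithmically many gradients. Theorem 3.2 gives the same derivative count, from every start, under a fixed RIP constant.

The proof has two main ingredients. The first (*a scale-free dichotomy*) says that either the smallest column of the iterate has a direction of negative curvature, or an average column can remove nearly a $1/r$ fraction of the error. The second (*leave-one-out in distribution*) shows that the iterates do not align with any $x_p$. The usual argument for this compares two trajectories (Ma et al., 2020), which is difficult near saddle points because nearby trajectories separate. We compare their laws instead.

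Several tools are borrowed. The alignment of factors in the dichotomy follows Bhojanapalli et al. (2016) and Ge et al. (2017), and testing the smallest column appears in Zhang (2022). Escape from saddles adapts the coupling of Jin et al. (2021). Adding noise to limit the influence of one sample comes from differential privacy and adaptive data analysis (Dwork et al., 2015; Feldman & Steinke, 2018). Hardt (2014) also used noise to preserve incoherence, by a different argument.

Section 2 fixes notation, and Section 3 states the method and the main theorems. Section 4 proves convergence under a regularity condition, which Section 5 verifies. Section 6 counts operations. Proofs are in the appendices.

## 2 Preliminaries: Trace Regression in a Spectral Frame

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_4$ for the Schatten 4-norm. Put

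$$\|D\|_N^2:=\frac1N\sum_p\langle A_p,D\rangle^2,\qquad \Xi:=\frac1N\sum_p\omega_pA_p,\qquad M(v):=\frac1N\sum_pA_pvv^\top A_p,$$

and $S(X):=\frac1N\sum_p(\langle A_p,X\rangle-y_p)A_p$. With $\Delta:=X-X_*$ and $S:=S(X)$,

$$F(X):=f(X)-f(X_*)=\tfrac14\|\Delta\|_N^2-\tfrac12\langle\Xi,\Delta\rangle,\qquad \langle S,\Delta\rangle=\|\Delta\|_N^2-\langle\Xi,\Delta\rangle. \tag{2}$$

In the Gaussian model, $\mathbb E\|D\|_N^2=\|D\|_{\rm pop}^2:=2\|D\|_F^2+(\operatorname{tr}D)^2$ for symmetric $D$.

A *spectral frame* of $X$ is a factorization $X=\sum_{k=1}^ru_ku_k^\top$ with orthogonal vectors $u_k$ and $\lambda_k:=\|u_k\|^2$ nonincreasing. Having selected a column $u=u_k$, we set $X_v:=X-uu^\top+vv^\top$ and $\varphi(v):=f(X_v)$. Then

$$\nabla\varphi(v)=S(X_v)v,\qquad \nabla^2\varphi(v)=S(X_v)+2M(v). \tag{3}$$

At a matrix of rank $r$, moving $u_k$ explores the tangent subspace $\{gu_k^\top+u_kg^\top:g\in\mathbb R^n\}$. This is the image of the sum of the horizontal subspaces $S_k$ and $S_{jk}$, $j\in[r]$, of [RSM].

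We descend along random lines in this subspace, using the randomized Hadamard transform (Ailon & Chazelle, 2009). Let $n'\in[n,2n)$ be a power of two. Take $n$ rows of the Hadamard matrix of order $n'$, multiply them by independent random signs, and divide by $\sqrt n$. The $n'$ columns form a *random dictionary*. They are unit vectors, and for every choice of signs a uniformly drawn column $g$ satisfies $\mathbb Egg^\top=I/n$.

The symbols $\lesssim$, $C$ and $c$ involve only absolute constants. The integer $L$ below is a logarithmic parameter, at least $C\log(2nK)$, and at least $C\log(2NK)$ in the Gaussian model. A quantity is *negligible* if it is at most $e^{-cL}$. Taking $C$ large ensures that $L$ exceeds every absolute constant we meet. It also ensures that negligible quantities stay negligible when multiplied by fixed powers of $n,K,L$, and of $N$ in the Gaussian model.

## 3 Tangent Subspace Descent via Random Lines and Perturbed Derivatives

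Algorithm 1 halves a target error $\rho$ from stage to stage. Each round works on one column within a trust region of random radius. All variables $\xi,\xi_t$ are independent standard Gaussians, and $\operatorname{clip}_R$ is the projection onto $[-R,R]$.

---

**Algorithm 1** Perturbed Randomized TSD

---

**Input:** $X=X_0\succeq0$ of rank at most $r$, a number $\rho_0>0$, and positive integers $K,L$.

For each *stage* $j=0,\dots,K-1$, set $\rho=\rho_j:=2^{-j}\rho_0$ and $\gamma=\rho/\sqrt r$, and perform $J:=rL^{19}$ *rounds*:

1. Take a spectral frame of $X$. With probability $1/2$ set $k=r$, and otherwise draw $k\in[r]$ uniformly. Set $u=u_k$.
2. Draw $\theta$ uniformly from $\Theta:=\{2^i\gamma:\ i\ge0,\ 2^i\gamma\le L^2\rho\}$. Set
$$\beta=\lambda_k+\theta,\qquad h=\frac1{L^3\beta},\qquad R=\frac{\theta}{L^5\sqrt\beta},\qquad \varsigma=\frac{\gamma}{L^{13}}\sqrt{\frac\beta n}.$$
3. Draw a random dictionary and a uniform unit vector $\zeta$. Set $v_0=u+Re^{-L/4}\zeta$.
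4. For $t=0,\dots,T-1$ with $T:=nL^7$, as long as $\|v_t-u\|\le R$, draw $g_t$ uniformly from the dictionary and set
$$s_t=\operatorname{clip}_R\big(-h[\langle\nabla\varphi(v_t),g_t\rangle+\varsigma\xi_t]\big),\qquad v_{t+1}=v_t+s_tg_t.$$
5. Let $v$ be the last point. If $\varphi(v)-\varphi(u)+\gamma^2L^{-20}\xi<0$, set $X\leftarrow X_v$.

**Output:** the final matrix $\widehat X$.

---

Write $\rho_K:=2^{-K}\rho_0$.

**Theorem 3.1** (Gaussian Trace Regression). *There are absolute constants $C,c>0$ for which the following holds. In the Gaussian model, let $X_*$ and $X_0$ be deterministic PSD matrices of rank at most $r$. Let $\rho_0,K,L$ be deterministic, with*

$$L\ge C\log(2NK),\qquad N\ge nrL^{60}\sqrt K,\qquad \rho_0\ge nL\|X_0-X_*\|_F,\qquad \rho_K\ge L^2\sigma\sqrt{nr/N}.$$

*Then $\|\widehat X-X_*\|_F\le3\rho_K$ with probability at least $1-e^{-cL}$. The algorithm uses at most $nrKL^{26}$ directional derivatives and $O(NnrKL^{26})$ operations.*

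Suppose a bound $D_0\ge\|X_0-X_*\|_F$ is known, and take $\rho_0=nLD_0$. Without noise, $K=\lceil\log_2(3nL/\varepsilon)\rceil$ gives error $\varepsilon D_0$. With noise, the largest $K$ allowed by the last condition gives error $6L^2\sigma\sqrt{nr/N}$. The rank of $X_*$ may be smaller than $r$, and $X_0$ may be zero.

**Theorem 3.2** (Restricted Isometries). *Let the data be deterministic, with $1.6\|D\|_F^2\le\|D\|_N^2\le2.4\|D\|_F^2$ for all symmetric $D$ of rank at most $2r$. Let $X_0$ be any PSD matrix of rank at most $r$. If*

$$L\ge C\log(2nK),\qquad \rho_0\ge2\|X_0-X_*\|_F,\qquad \rho_K\ge L\sqrt r\,\|\Xi\|,$$

*then $\|\widehat X-X_*\|_F\le3\rho_K$ with probability at least $1-e^{-cL}$, after at most $nrKL^{26}$ directional derivatives.*

We have not optimized the exponents of $L$, and the parameter values are not meant for practice. The theorems concern Algorithm 1, which moves along straight lines in a factor. They do not cover the unperturbed geodesic scheme of [RSM], or rectangular matrices.

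## 4 Convergence along Regular Rounds

In this section the data are fixed, and probabilities refer to the algorithm. Proofs are in Appendix A.

**Assumption 4.1** (Lower Isometry and Noise Level). We have $\|D\|_N^2\ge1.6\|D\|_F^2$ for all symmetric $D$ of rank at most $2r$. Moreover, $\|\Xi\|\le\rho_K/(L\sqrt r)$ and $\|X_0-X_*\|_N\le\rho_0$.

For feasible $X$ and $\rho\ge\rho_K$, this gives $|\langle\Xi,\Delta\rangle|\le2\rho\|\Delta\|_N/L$. Hence $F(X_0)\le\rho_0^2$, and by (2),

$$F\ge-\rho^2,\qquad F\le2\rho^2\Rightarrow\|\Delta\|_F\le\|\Delta\|_N\le3\rho,\qquad F\ge\rho^2/8\Rightarrow\|\Delta\|_N\ge\rho/2. \tag{4}$$

**Definition 4.2** (Regular Round). A round is *regular* if the following hold at its start.

- **(R1)** $M(u_k)\preceq1.2\lambda_kI+2u_ku_k^\top$ for all $k$.
- **(R2)** There is a number $m$ with $|m|\le9L\rho$ such that $|\langle S-mI,D\rangle|\le9L\rho\|D\|_F$ for all symmetric $D$ of rank at most $r$.
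- **(R3)** For each $(k,\theta)$ there is a convex set $\mathcal C\ni u$ on which $\|\nabla^2\varphi(v)-\nabla^2\varphi(u)\|\le50\beta/L^4$. Given $(k,\theta)$, all points $v_t$ lie in $\mathcal C$ with probability at least $1-(nL)^{-30}$.

A round is *active* if it is regular and starts with $\rho^2/8\le F\le2\rho^2$. It is *on schedule* if it and all earlier rounds start with $F\le2\rho^2$, each for its own $\rho$. In a regular round, $\|S\|\le18L\rho$, and we put

$$\mu:=\gamma+\max(m,0),\qquad b_k:=\lambda_k+\mu.$$

### 4.1 A Scale-Free Dichotomy

**Lemma 4.3** (Curvature or Gradient). *In an active round, one of the following holds.*

1. *The matrix $H_r:=S+2M(u_r)$ has an eigenvalue below $-b_r/L^2$.*
2. *We have $S\succeq-7b_rI$, and the numbers $P_k:=(Su_k)^\top(S+20b_kI)^{-1}Su_k$ satisfy $\sum_kP_k\gtrsim\rho^2/L$.*

The eigenvalues of $X_*$ appear in neither alternative.

### 4.2 The Gain of a Round

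Let $G:=\varphi(u)-\varphi(v)$ be the gain proposed in step 5, and let $G_+:=\max(G,0)$.

**Lemma 4.4** (Gain from Curvature). *In case 1, some $\theta\in\Theta$ satisfies $\mathbb E[G_+\mid k=r,\theta]\gtrsim\gamma^2/L^{14}$.*

**Lemma 4.5** (Gain from the Gradient). *In case 2, for every $k$ with $P_k\ge\gamma^2/L^2$, some $\theta\in\Theta$ satisfies $\mathbb E[G_+\mid k,\theta]\gtrsim P_k/L^{15}$.*

Random lines matter in both lemmas. The largest eigenvalue of $S$ may be $\sqrt r$ times $\gamma$, but a random line sees only the average eigenvalue, up to logarithms.

**Proposition 4.6** (Convergence). *Under Assumption 4.1, outside an event of negligible probability, either some round on schedule is not regular or $\|\widehat X-X_*\|_F\le3\rho_K$.*

## 5 Regularity of the Measurement Models

We now verify Definition 4.2. Proofs are in Appendix B.

### 5.1 Restricted Isometries

**Proposition 5.1** (Regularity under RIP). *Under the hypotheses of Theorem 3.2, Assumption 4.1 holds and every round on schedule is regular.*

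Together with Proposition 4.6, this proves Theorem 3.2.

### 5.2 The Gaussian Model

Assume the hypotheses of Theorem 3.1. We begin with bounds that hold uniformly.

**Lemma 5.2** (Uniform Bounds). *Outside an event of negligible probability:*

1. *$\|x_p\|^2\le nL$ for all $p$, $\|\frac1N\sum_px_px_p^\top\|\le2$, and $\|\Xi\|\le L\sigma\sqrt{n/N}$.*
2. *$\|D\|_N^2\ge0.8\|D\|_{\rm pop}^2$ for all symmetric $D$ of rank at most $2r$.*
3. *$\frac1N\sum_p|x_p^\top Dx_p-\operatorname{tr}D|\le2\|D\|_F$ for the same matrices.*
4. *$\frac1N\sum_p\min\{(x_p^\top q)^2,L\}(x_p^\top w)^2\le1.2+2(q^\top w)^2$ for all unit vectors $q,w$.*

Without the minimum, the left side of item 4 is about $n^2/N$ or more when $q$ and $w$ are parallel to $x_1$. We must show that the algorithm avoids such directions.

A *query* is a perturbed evaluation in step 4 or 5. Consider a query at the point $v$, with direction $g$ if it is made in step 4. Sample $p$ is *tame* at this query if $|\omega_p|\le L\sigma$ and

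$$(x_p^\top w)^2\le L\|w\|^2\quad\text{for }w\in\{u_1,\dots,u_r,\ v-u,\ g\},$$

$$|x_p^\top Dx_p|\le L\|D\|_{\rm pop}\quad\text{for }D\in\{X-X_*,\ X_v-X_*\}.$$

**Lemma 5.3** (Leave-One-Out in Distribution). *Halt Algorithm 1 just before the first round that would start with $\|X-X_*\|_{\rm pop}>4\rho$. Outside an event of negligible probability, every sample is tame at every query of the halted run.*

**Proposition 5.4** (Regularity in the Gaussian Model). *Outside an event of negligible probability, Assumption 4.1 holds and every round on schedule is regular.*

Together with Proposition 4.6, this proves the error bound in Theorem 3.1.

## 6 Complexity of Operations

There are at most $KJT=nrKL^{26}$ line steps. In the Gaussian model we store the residuals, at an initial cost of $O(Nnr)$. At the start of a round, a thin singular value decomposition gives a spectral frame in $O(nr^2)$ operations. The fast Hadamard transform gives all products $x_p^\top g$ in $O(Nn\log(2n))$ operations, and the products $x_p^\top u$ cost $O(Nn)$. Each directional derivative, together with the update of the residuals and of the numbers $x_p^\top v$, then costs $O(N)$. A round therefore costs $O(NT)$, which completes the proof of Theorem 3.1.

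One Riemannian gradient costs $O(Nnr)$. For comparison, consider the population objective $\frac14\|X-X_*\|_{\rm pop}^2$ in the metric of [RSM], with $X_*$ of rank $r$ and eigenvalues $\lambda_k^*$. The unit tangent vector that rescales $\lambda_k^*$ has Hessian value $\frac32(\lambda_k^*)^2$. The one that rescales all of $X_*$ has value at least $\frac{r+2}2(\lambda_r^*)^2$. The Hessian at $X_*$ thus has condition number at least $\max\{\kappa^2,(r+2)/3\}$. This governs the worst-case local rate of gradient descent with a constant step. Algorithm 1 pays neither factor.

# Appendix

## A Supplement to Section 4

### A.1 A Scale-Free Dichotomy

*Proof of Lemma 4.3.* Suppose case 1 fails. By (R1), $S\succeq-(b_r/L^2+6.4\lambda_r)I\succeq-7b_rI$. Put $P:=\sum_kP_k$. We may assume $P\le\rho^2$.

*Step 1: aligned factors.* Let $U=[u_1\ \cdots\ u_r]$ and $\Lambda=U^\top U$. By polar decomposition, write $X_*=ZZ^\top$ with $Z\in\mathbb R^{n\times r}$ and $U^\top Z$ symmetric PSD. Set

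$$W=U-Z,\qquad Y=U^\top W=Y^\top,\qquad \Gamma=W^\top W,\qquad \alpha=\|UW^\top\|_F^2=\langle\Lambda,\Gamma\rangle.$$

Since $\Delta=UW^\top+WU^\top-WW^\top$,

$$\|\Delta\|_F^2=2\alpha+2\|Y\|_F^2-4\langle Y,\Gamma\rangle+\|\Gamma\|_F^2=2(\alpha-\|Y\|_F^2)+\|\Gamma-2Y\|_F^2.$$

Also $\alpha-\langle Y,\Gamma\rangle=\langle U^\top Z,\Gamma\rangle\ge0$, so $\|\Delta\|_F^2\ge\|Y\|_F^2+\|Y-\Gamma\|_F^2$. These two facts give

$$\|\Gamma\|_F^2\le2\|\Delta\|_F^2,\qquad \alpha-\|Y\|_F^2\le\tfrac12\|\Delta\|_F^2,\qquad \alpha\le\tfrac32\|\Delta\|_F^2. \tag{5}$$

In particular $\gamma\|W\|_F^2\le\rho\|\Gamma\|_F\lesssim\rho^2$ and $\lambda_r\|W\|_F^2\le\alpha\lesssim\rho^2$.

*Step 2: a direction for the Hessian.* Suppose first that $\lambda_r>0$. Let $\Pi$ project onto the range of $U$, and put $W_\perp=(I-\Pi)W$. Because $Y$ is symmetric,

$$\lambda_r\|W_\perp\|_F^2\le\langle\Lambda,W_\perp^\top W_\perp\rangle=\alpha-\sum_{i,k}Y_{ik}^2\frac{\lambda_i}{\lambda_k}\le\alpha-\|Y\|_F^2\le\tfrac12\|\Delta\|_F^2.$$

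Split the singular value decomposition of $\Pi W$ as $W_s+W_b$, where $W_s$ carries the singular values at most $10\sqrt{\lambda_r}$. Then $W_s=UB$ with $\|B\|\le10$, and

$$\lambda_r\|W_b\|_F^2\le\|\Gamma\|_F^2/100\le\|\Delta\|_F^2/50.$$

Put $W'=W-W_s=W_\perp+W_b$. Both $W_s$ and $W'$ are orthogonal projections of $W$. By (R1) and Assumption 4.1,

$$\langle2M(u_r),W'W'^\top\rangle\le2.4\lambda_r\|W_\perp\|_F^2+6.4\lambda_r\|W_b\|_F^2\le1.328\|\Delta\|_F^2\le0.83\|\Delta\|_N^2.$$

If $\lambda_r=0$, the same bound holds with $B=0$, $W_s=0$ and $W'=W$.

We have $\langle S,WW^\top\rangle=2\langle SU,W\rangle-\langle S,\Delta\rangle$ and $WW^\top-W'W'^\top=W_sW^\top+W'W_s^\top$. Therefore

$$\langle S,W'W'^\top\rangle=\langle SU,V\rangle-\langle S,\Delta\rangle,\qquad V:=2W-(W+W')B^\top.$$

By (2) and (4), $\langle S,\Delta\rangle\ge0.99\|\Delta\|_N^2$ and $\|\Delta\|_N\ge\rho/2$. Since case 1 fails,

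$$-b_r\|W\|_F^2/L^2\le\langle H_r,W'W'^\top\rangle\le\langle SU,V\rangle-\rho^2/25. \tag{6}$$

*Step 3: the gradient term.* For a matrix $Q$ with columns $q_1,\dots,q_r$, set

$$\mathcal N(Q):=\sum_kq_k^\top(S+20b_kI)q_k=\langle S,QQ^\top\rangle+20\|QU^\top\|_F^2+20\mu\|Q\|_F^2.$$

By Cauchy–Schwarz, $\langle SU,Q\rangle\le\sqrt{P\,\mathcal N(Q)}$. We have $\|V\|_F\le22\|W\|_F$, $\|V\|_4\le22\|W\|_4$ and $VU^\top=2WU^\top-(W+W')W_s^\top$. By (5) and Hölder's inequality, $\|QU^\top\|_F+\|QQ^\top\|_F\lesssim\rho$ for $Q\in\{W,V\}$. So (R2) gives

$$\mathcal N(W)+\mathcal N(V)\lesssim\mu\|W\|_F^2+L\rho^2.$$

Using (R2) again,

$$m\|W\|_F^2\le\langle S,WW^\top\rangle+CL\rho^2\le2\langle SU,W\rangle+CL\rho^2.$$

With $P\le\rho^2$, this yields $\mu\|W\|_F^2\lesssim L\rho^2+\rho(\mu\|W\|_F^2+L\rho^2)^{1/2}$, and hence $\mu\|W\|_F^2\lesssim L\rho^2$. Consequently $b_r\|W\|_F^2\lesssim L\rho^2$ and $\mathcal N(V)\lesssim L\rho^2$. Now (6) gives

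$$\rho^2/30\le\langle SU,V\rangle\lesssim\rho\sqrt{PL},$$

which is case 2. $\square$

### A.2 The Gain of a Round

Fix a regular round and a pair $(k,\theta)$ with $\theta\ge\mu$. After step 4 stops, set $s_t=0$ and keep $v_t$ constant. We say that the path *exits* if $\|v_T-u\|>R$. Define

$$\mathcal E:=\mathbb E\sum_{t<T}s_t^2,\qquad \nu:=\gamma^2/L^{20}.$$

Call the dictionary *good* if $g^\top Sg\le10L^2\theta$ for all its vectors. Call the path *typical* if the dictionary is good, all $v_t$ lie in $\mathcal C$, and all $\xi_t^2\le L$.

**Lemma A.1** (Descent and Localization). *The dictionary is good outside a negligible event, and the path is typical with probability at least $1-2(nL)^{-30}$. On a typical path, $G\ge\varphi(u)-\varphi(v_t)-\nu$ for every $t$. Moreover, for $t\le T$,*

$$\mathbb EG_+\ge\frac{\mathcal E}{4h}-2\nu,\qquad \mathbb E\|v_t-v_0\|^2\le4L^7\mathcal E,\qquad \mathbb P(\text{exit or a clipped step})\le\frac{17L^7\mathcal E}{R^2}. \tag{7}$$

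*Proof.* Fix an orthonormal eigenbasis of $S$. By Hoeffding's inequality, outside a negligible event, $(g^\top q)^2\le L/n$ for every dictionary vector $g$ and every basis vector $q$. By (R2), the average of the $r$ largest absolute eigenvalues of $S-mI$ is at most $9L\gamma$. The same then holds for the average of all $n$. Hence $g^\top Sg\le m+9L^2\gamma\le10L^2\theta$. With (R3), this proves the first sentence.

On a typical path, (R1) and (R3) give $g^\top\nabla^2\varphi\,g\le CL^2\beta\le1/(2h)$ throughout $\mathcal C$. Whether or not the step is clipped, $s_t\langle\nabla\varphi(v_t),g_t\rangle\le-s_t^2/h-\varsigma\xi_ts_t$. Therefore

$$\varphi(v_{t+1})\le\varphi(v_t)-\frac{s_t^2}{4h}+\frac{h\varsigma^2\xi_t^2}2.$$

The last terms sum to at most $\gamma^2/(2L^{21})$. Since $R\sqrt\beta\le\rho$ and $R^2\le\rho$, Taylor's theorem gives $\varphi(v_0)-\varphi(u)\le CL\rho^2e^{-L/4}\le\nu/2$. This proves the claim about $G$, and also $G\ge\sum_ts_t^2/(4h)-\nu$. On every path, $\sum_ts_t^2/h\le TR^2/h=n\theta^2\le n^2L^4\gamma^2$. The first inequality in (7) follows.

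Let $\mathbb E_t$ condition on everything before step $t$. Cauchy–Schwarz and $\mathbb E_tg_tg_t^\top=I/n$ give $\|\mathbb E_t[s_tg_t]\|^2\le\mathbb E_t[s_t^2]/n$. Splitting $v_t-v_0$ into its drift and a martingale yields $\mathbb E\|v_t-v_0\|^2\le2(T/n+1)\mathcal E\le4L^7\mathcal E$. Finally, an exit forces $\|v_T-v_0\|\ge R/2$, and a clipped step forces $\sum_ts_t^2\ge R^2$. Markov's inequality gives the last bound. $\square$

*Proof of Lemma 4.4.* Let $H=H_r$ have smallest eigenvalue $-a$, with unit eigenvector $q$. Then $b_r/L^2<a\le\|S\|$. Choose $\theta\in\Theta$ between $\max(\mu,a)$ and twice this value, so that $\beta/(4L^2)\le a\le\beta$. Put

$$\eta=h/n,\qquad \chi=50\beta/L^4,\qquad T'=\lceil L/(\eta a)\rceil\le T.$$

Note that $ha\le L^{-3}$ and $\eta T'(\chi+ha^2)\lesssim1/L$.

Run two copies $v_t,v_t'$ with the same dictionary, directions and noise variables. Start one from $\zeta$ and the other from its reflection $\zeta-2\langle\zeta,q\rangle q$. The copies have the same law. By the Paley–Zygmund inequality, with probability $\gtrsim1$ the dictionary is good and $|\langle\zeta,q\rangle|\ge1/(2\sqrt n)$. Condition on such a dictionary and $\zeta$. Then

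$$d_0:=v_0-v_0'=\alpha_0q,\qquad |\alpha_0|\ge Re^{-L/4}/\sqrt n.$$

Let $\tau$ be the first time at which either copy has exited, has left $\mathcal C$, or has taken a clipped step. For $t<\tau$, let $\bar H_t$ be the average of $\nabla^2\varphi$ over the segment $[v_t',v_t]$, and define

$$d_{t+1}=d_t-hg_tg_t^\top\bar H_td_t.$$

For $t<\tau$ we then have $d_t=v_t-v_t'$ and $\|\bar H_t-H\|\le\chi$.

Let $\Phi(d):=d^\top(I+hH)d\ge(1-ha)\|d\|^2$, and write $w=\bar H_td_t$. Using $hg^\top Hg\le1/2$, we obtain on $\{t<\tau\}$

$$\begin{aligned}\mathbb E_t\Phi(d_{t+1})&\le\Phi(d_t)-2\eta\,w^\top d_t-2\eta h\,w^\top Hd_t+\tfrac32\eta h\|w\|^2\\&\le\Phi(d_t)+2\eta(a+\chi)\|d_t\|^2+2\eta h\|(\bar H_t-H)d_t\|^2\\&\le(1+\eta a)^2\big(1+C\eta(\chi+ha^2)\big)\Phi(d_t).\end{aligned}$$

The second line substitutes $Hd_t=w-(\bar H_t-H)d_t$ and completes a square. Hence $\bar d_t:=(1+\eta a)^{-(t\wedge\tau)}d_{t\wedge\tau}$ satisfies $\mathbb E\|\bar d_t\|^2\le2\alpha_0^2$ for $t\le T'$.

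On $\{t<\tau\}$ we also have

$$\mathbb E_t\langle q,d_{t+1}\rangle=(1+\eta a)\langle q,d_t\rangle-\eta\langle q,(\bar H_t-H)d_t\rangle.$$

Summing gives $|\mathbb E\langle q,\bar d_{T'}\rangle-\alpha_0|\le\sqrt2\,\eta\chi T'|\alpha_0|\le|\alpha_0|/2$. By Paley–Zygmund, $\|\bar d_{T'}\|\ge|\alpha_0|/4$ with probability at least $1/32$. On this event $\tau\le T'$, since otherwise $\|\bar d_{T'}\|\le2Re^{-L/2}<|\alpha_0|/4$.

Removing the conditioning, $\mathbb P(\tau\le T')\gtrsim1$. Each copy leaves $\mathcal C$ with probability at most $(nL)^{-30}$. By symmetry, one copy exits or takes a clipped step with probability $\gtrsim1$. Now (7) gives $\mathcal E\gtrsim R^2/L^7$, and then $\mathbb EG_+\ge c\theta^2/L^{14}-2\nu\gtrsim\gamma^2/L^{14}$. $\square$

*Proof of Lemma 4.5.* Write $P=P_k$, $\widehat S=S+20b_kI\succeq13b_kI$ and $w=-\widehat S^{-1}Su$. Then

$$P=w^\top\widehat Sw=-\langle\nabla\varphi(u),w\rangle,\qquad P\le\|S\|^2.$$

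Choose $\theta\in\Theta$ between $\max(\mu,\sqrt P)$ and twice this value. Since $S\succeq-7b_kI$, we have $\|\widehat S^{-1}S\|\le1$. Thus $\|w\|^2\le\min\{b_k,P/(13b_k)\}\le\sqrt{P/13}$, and

$$\beta\|w\|^2\le(2b_k+2\sqrt P)\|w\|^2\le P. \tag{8}$$

If $\mathcal E\ge P/(L^{18}\beta)$, the lemma follows from (7), because $\nu\le P/L^{18}$. Suppose instead that $\mathcal E<P/(L^{18}\beta)\le R^2/L^8$.

Choose $t<T$ with $\mathbb Es_t^2\le\mathcal E/T\le\mathcal E/(4n)$. The noise $\xi_t$ has the sign of the derivative with probability $1/2$. So, if the path has not exited by time $t$,

$$\mathbb E_ts_t^2\ge\frac1{2n'}\sum_g\min\{h^2\langle\nabla\varphi(v_t),g\rangle^2,R^2\}\ge\frac1{4n}\min\{h^2\|\nabla\varphi(v_t)\|^2,R^2\}.$$

By (7) and Markov's inequality, with probability at least $1/2$ the path is typical, does not exit, and satisfies $h^2\|\nabla\varphi(v_t)\|^2\le10\mathcal E$ and $\|v_t-v_0\|^2\le40L^7\mathcal E$. Also $\beta\|v_0-u\|^2\le\theta^2e^{-L/2}\le P/L^{11}$. On this event $z:=v_t-u$ therefore satisfies

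$$\|\nabla\varphi(v_t)\|^2\lesssim\beta P/L^{12},\qquad \beta\|z\|^2\lesssim P/L^{11}.$$

By (R1) and (R3), $\|\nabla^2\varphi-\widehat S\|\lesssim\beta$ on the segment $[u,v_t]$. Together with (8), this gives

$$P\le\|\nabla\varphi(v_t)\|\|w\|+C\beta\|z\|\|w\|+z^\top\widehat Sw\le CP/L^5+\sqrt{P\,z^\top\widehat Sz}.$$

Hence $z^\top\widehat Sz\ge P/2$. Expanding $\varphi$ around $v_t$,

$$\varphi(u)-\varphi(v_t)\ge-\|\nabla\varphi(v_t)\|\|z\|+\tfrac12z^\top\widehat Sz-C\beta\|z\|^2\ge P/5.$$

By Lemma A.1, $G\ge P/6$ with probability at least $1/2$. $\square$

### A.3 Convergence

*Proof of Proposition 4.6.* We have $|\Theta|\le L$. Each column is selected with probability at least $1/(2r)$, and the last one with probability at least $1/2$. In case 2 of Lemma 4.3, the columns with $P_k<\gamma^2/L^2$ contribute at most $\rho^2/L^2$ to $\sum_kP_k$. Lemmas 4.3–4.5 therefore show that every active round satisfies

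$$\mathbb E[G_+\mid\text{past}]\ge c\gamma^2/L^{17}\ge\gamma^2/L^{18}.$$

By (4), $G_+\le3\rho^2$ in such a round. Since $e^{-z}\le1-z/2$ on $[0,1]$,

$$\mathbb E\big[e^{-G_+/(3\rho^2)}\mid\text{past}\big]\le e^{-1/(6rL^{18})}.$$

Iterate this over the $J$ rounds of a stage. The probability that all of them are active and $\sum G_+\le3\rho^2$ is at most $e^{1-L/6}$. Exclude these $K$ events. Exclude also the negligible event that some $\xi$ in step 5 has $\xi^2>L$.

Each round lowers $F$ by at least $G_+-\gamma^2L^{-20}|\xi|$. The subtracted terms total at most $\rho^2/8$ in a stage. Suppose that all rounds on schedule are regular, and consider the first stage, if any, that ends with $F>\rho^2/4$.

This stage and all earlier ones start with $F\le\rho^2$, so their rounds are on schedule. No round of this stage starts with $F<\rho^2/8$, since the stage would then end with $F\le\rho^2/4$. Thus all its rounds are active, and $\sum G_+\le\rho^2$. This event was excluded. Hence $F(\widehat X)\le\rho_K^2$, and (4) completes the proof. $\square$

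## B Supplement to Section 5

### B.1 Restricted Isometries

*Proof of Proposition 5.1.* Assumption 4.1 is immediate. For all $v,w$,

$$w^\top M(v)w=\tfrac14\|vw^\top+wv^\top\|_N^2\le1.2\big(\|v\|^2\|w\|^2+(v^\top w)^2\big), \tag{9}$$

which gives (R1). By (4), for symmetric $D$ of rank at most $r$,

$$|\langle S,D\rangle|\le\|\Delta\|_N\|D\|_N+\sqrt r\|\Xi\|\|D\|_F\le6\rho\|D\|_F.$$

This is (R2) with $m=0$. For (R3), let $\mathcal C$ be the ball of radius $2R$ around $u$, which contains every $v_t$. By (3), (9), the upper isometry and Cauchy–Schwarz, on this ball

$$\|\nabla^2\varphi(v)-\nabla^2\varphi(u)\|\le7.2\|v-u\|\|v+u\|\le58R\sqrt\beta\le50\beta/L^4.\qquad\square$$

### B.2 The Gaussian Model

*Proof of Lemma 5.2.* The first two bounds in item 1 are standard (Vershynin, 2018, Theorems 3.1.1 and 4.6.1). For fixed symmetric $B_p$ and independent standard Gaussians $z_p$, Tropp (2012) gives

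$$\mathbb P\Big(\Big\|\sum_pz_pB_p\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2\|\sum_pB_p^2\|}\Big).$$

For $\sigma>0$, apply this with $B_p=\sigma x_px_p^\top/N$. The first two bounds give $\|\sum_pB_p^2\|\le2\sigma^2nL/N$, and the bound on $\Xi$ follows.

For items 2–4, first fix $D$ with $\|D\|_F=1$, or fix $q$ and $w$.

- The variables $(x_p^\top Dx_p)^2$ are nonnegative, with mean $\|D\|_{\rm pop}^2$ and second moment $O(\|D\|_{\rm pop}^4)$. By the Chernoff bound for lower tails, item 2 holds with $0.9$ in place of $0.8$, except with probability $e^{-cN}$.
- The summands in item 3 have mean at most $\sqrt2$ and subexponential norm $O(1)$. By Bernstein's inequality, item 3 holds with $1.5$ in place of $2$, except with probability $e^{-cN}$.
- The summands in item 4 have mean at most $1+2(q^\top w)^2$ and subexponential norm $O(L)$. So item 4 holds with $1.1$ in place of $1.2$, except with probability $e^{-cN/L^2}$.

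When all $\|x_p\|^2\le nL$, both sides of each inequality are $O((nL)^2)$-Lipschitz in $D$ or in $(q,w)$. These parameter sets have $(nL)^{-3}$-nets of size $e^{O(nrL)}$. A union bound finishes the proof, since $N\ge nrL^{60}$. $\square$

*Proof of Lemma 5.3.* The *transcript* consists of the answers to the queries and of all random choices other than the noise variables $\xi,\xi_t$. The algorithm sees the data only through these answers. Every iterate, and the halting time, is therefore a function of the transcript.

Let $\mathbb P$ be the joint law of the data and the transcript. Fix $p$. Let $\mathbb Q$ be the corresponding law when the $p$-th term is omitted from the sum (1) in every query. Under $\mathbb Q$, the transcript is independent of $(x_p,\omega_p)$.

Let $\mathcal B_p$ be the event that sample $p$ is not tame at some query of the halted run. By the tail bounds for linear and quadratic forms in Gaussian variables, each condition in the definition of tameness fails with $\mathbb Q$-probability at most $2e^{-cL}$. There are at most $KJ(T+1)$ queries, so $\mathbb Q(\mathcal B_p)$ is negligible.

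Stop the transcript before answering the first query at which $p$ is not tame. The data and the stopped transcript determine $\mathcal B_p$. For each answered query $i$, let $\delta_i$ be the contribution of sample $p$, divided by the standard deviation of the added noise.

At such a query, $\|v-u\|\le2R$, so $\|X_v-X\|_{\rm pop}\le16R\sqrt\beta\le\rho$. By tameness, the $p$-th residual at $X$ and at $X_v$ is at most $L(5\rho+\sigma)$ in absolute value, and $|x_p^\top v|\le3\sqrt{L\beta}$. Thus, in step 4,

$$|\delta_i|\lesssim\frac{L^2(\rho+\sigma)\sqrt\beta}{N\varsigma}=L^{15}\Big(1+\frac\sigma\rho\Big)\frac{\sqrt{nr}}N.$$

In step 5 the two residuals differ by at most $9L\rho$, so

$$|\delta_i|\lesssim\frac{L^2\rho(\rho+\sigma)}{N\gamma^2L^{-20}}=L^{22}\Big(1+\frac\sigma\rho\Big)\frac rN.$$

A stage has at most $nrL^{26}$ queries of the first kind and $rL^{19}$ of the second. Using $r\le n$ and the hypotheses of Theorem 3.1,

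$$\sum_i\delta_i^2\le CL^{63}\Big(\frac{nr}N\Big)^2\Big(K+\frac{\sigma^2}{\rho_K^2}\Big)\le CL^{-57}+CL^{59}\frac{nr}N\le1.$$

The density of $\mathbb P$ with respect to $\mathbb Q$ on the data and the stopped transcript is

$$\mathcal L=\exp\Big(\sum_i\big(\delta_i\xi_i-\delta_i^2/2\big)\Big).$$

Here $\xi_i$ is the standardized noise of query $i$ under $\mathbb Q$, and $\delta_i$ is determined before it. Since $\exp(\sum_i(2\delta_i\xi_i-2\delta_i^2))$ is a $\mathbb Q$-martingale, $\mathbb E_{\mathbb Q}\mathcal L^2\le e$. By Cauchy–Schwarz, $\mathbb P(\mathcal B_p)\le\sqrt{e\,\mathbb Q(\mathcal B_p)}$, which is negligible. Take a union bound over $p$. $\square$

*Proof of Proposition 5.4.* For the $i$-th round, let $\pi_i$ be the conditional probability, given the data and the past, that the halted run performs this round and some sample is not tame in it. By Lemma 5.3, $\mathbb E\pi_i$ is negligible. By Markov's inequality and a union bound, outside a negligible event,

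$$\pi_i\le\frac{(nL)^{-30}}{2rL}\quad\text{for all }i.$$

Assume this, together with the conclusions of Lemma 5.2. Items 1 and 2 of that lemma give Assumption 4.1.

Consider a round on schedule. By (4) and item 2, this round and all earlier ones start with $\|\Delta\|_{\rm pop}\le4\rho$. It therefore belongs to the halted run. Since $\pi_i<1$, the tameness conditions that are already determined at its start must hold:

$$(x_p^\top u_k)^2\le L\lambda_k,\qquad |x_p^\top\Delta x_p|\le4L\rho\qquad\text{for all }p,k.$$

The first bound and item 4 give (R1).

For (R2), take $m=\frac1N\sum_px_p^\top\Delta x_p$, so that $|m|\le4L\rho$. By item 3, for symmetric $D$ of rank at most $r$,

$$|\langle S-mI,D\rangle|\le\frac1N\sum_p|x_p^\top\Delta x_p|\,|x_p^\top Dx_p-\operatorname{tr}D|+|\langle\Xi,D\rangle|\le9L\rho\|D\|_F.$$

For (R3), take

$$\mathcal C=\{v:\ |x_p^\top(v-u)|\le2\sqrt L\,R\ \text{ for all }p\}.$$

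On this convex set, $|(x_p^\top v)^2-(x_p^\top u)^2|\le8LR\sqrt\beta\le8\beta/L^4$. For rank-one measurements, (3) gives $\nabla^2\varphi(v)-\nabla^2\varphi(u)=3(M(v)-M(u))$. By item 1, this matrix has norm at most $48\beta/L^4$.

Finally, every point $v_t$ is queried, so the path can leave $\mathcal C$ only if some sample is not tame. Each pair $(k,\theta)$ has probability at least $1/(2rL)$. Given that pair, the path leaves $\mathcal C$ with probability at most $2rL\pi_i\le(nL)^{-30}$. The round is therefore regular. $\square$
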